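\documentclass[11pt,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G_{[n]}^m}
\newcommand{\B}{\mathcal B}
\newcommand{\PP}{\mathcal P([n])}
\newcommand{\Sh}{\operatorname{Sh}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\cpl}{\operatorname{cpl}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\eE}{\varepsilon_{\mathrm{eff}}}
\newcommand{\eS}{\varepsilon_{\mathrm{sym}}}
\newcommand{\eD}{\varepsilon_{\mathrm{dum}}}
\newcommand{\eA}{\varepsilon_{\mathrm{add}}}

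\title{Almost fair attribution for multi-output prediction: sharp quantitative rigidity of the Shapley axioms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Biccari et al.\ showed that an attribution rule for $n$ features and $m$ outputs cannot couple the outputs if it satisfies the four Shapley axioms exactly. We prove the optimal quantitative form of this rigidity theorem. Suppose that an arbitrary rule violates efficiency, the dummy axiom, symmetry and additivity by at most $\eE$, $\eD$, $\eS$ and $\eA$ on games bounded by one. Then its uniform distance from the component-wise Shapley value, and hence its coupling between outputs, is at most an absolute constant times
\[
\eE+n\,\eD+n\,\frac{\log\log(16+n/m)}{\log(16+n/m)}\,(\eS+\eA).
\]
No linearity or regularity is assumed. Each of the four coefficients is optimal up to an absolute constant, for all $n\ge2$ and $m\ge1$, even when the other three axioms hold exactly. For $m=1$ this determines the order of stability of Shapley's classical characterization. The dependence on $m$ shows that the multi-output problem, unlike its exact version, does not reduce to the scalar one.
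\end{abstract}

\maketitle

\section{Introduction and motivations}

The usual reason for explaining a prediction by SHAP values \cite{LL} is Shapley's theorem \cite{Shapley}: only one allocation rule is efficient, symmetric and additive and gives nothing to dummy players. Biccari, Ib\'a\~nez de Opakua, Mato, Millet, Morales and Zuazua \cite{BIMMMZ} carried this argument over to predictors $f:\R^n\to\R^m$. Their rigidity theorem \cite[Theorem 2.8]{BIMMMZ} states that, under the four axioms, the explanation of each output depends on that output alone. A rule that couples the outputs must therefore violate an axiom.

The theorem does not say how large the violation must be. A game has $2^n-1$ free values per output, so it is conceivable that an exponentially small violation allows a coupling of order one. In that case rigidity would be of little consequence for a model with a few dozen features. We therefore ask: how much coupling between outputs is compatible with a given error in each axiom?

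Theorems \ref{thm:main} and \ref{thm:sharp} answer this question up to an absolute constant.

\medskip
\noindent\textbf{Main result (informal).}
\emph{An error $\varepsilon$ in one axiom allows a distance from the Shapley value, and for $m\ge2$ a coupling between outputs, of exactly the following order: $\varepsilon$ for efficiency, $n\varepsilon$ for the dummy axiom, and $n\varepsilon/\omega$ for symmetry or additivity, where $\omega\ge1$ solves $\omega^\omega=\max\{1,n/m\}$. When several axioms are violated, these quantities add up.}

\subsection{From exact to approximate axioms}

The proofs in \cite{Shapley} and \cite{BIMMMZ} expand a game in the basis of unanimity games. This basis is badly conditioned. The game equal to $1$ on coalitions of odd size and to $0$ elsewhere has coefficients whose absolute values sum to $(3^n-1)/2$. Following the errors through these proofs thus gives bounds that are exponential in $n$.

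We use a different argument. We represent the difference between a rule and the Shapley value by a signed flow on the lattice of coalitions. The approximate axioms imply that every feature has small influence on the density of this flow, and methods from the analysis of Boolean functions then show that the flow is small.

\subsection{Rigidity in context: comparison with related results}

Much is known about \textbf{exact characterizations under other hypotheses}. Young \cite{Young} replaced additivity by a monotonicity condition, Neyman \cite{Neyman} restricted the domain, and Weber \cite{Weber} and Khmelnitskaya \cite{Khm} described values without symmetry. The representation of a linear rule by weights on marginal contributions, with efficiency as a conservation law, comes from \cite{Weber}.

A second line of work studies \textbf{relaxed axioms}. Joosten's egalitarian Shapley values \cite{Joosten} give dummy players a prescribed share, and they supply our extremal example for the dummy axiom. Feys \cite{Feys} compares linear scalar rules with this family in an inner-product geometry. Zhou et al.\ \cite{Zhou} introduce approximate symmetry and nullity and show that accurate estimates of the Shapley value satisfy them. We prove an implication in the opposite direction, from approximate axioms to accuracy. We know of no earlier determination of its order, even for linear rules with one output.

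Finally, we draw on \textbf{stability theorems from other fields}. Our question is analogous to the one answered by the quantitative versions of Arrow's theorem \cite{Kalai,Mossel}. Nonlinear rules are handled by the Kalton--Roberts theorem \cite{KR}; its use for functions on a cube goes back to \cite{BK,BPR}, and a recent bound on its constant is in \cite{HK}. Lemma \ref{lem:junta} is a scale-invariant $L^1$ variant of Friedgut's junta theorem \cite{Friedgut}, proved by the method of \cite{KKL,Friedgut}. Other real-valued variants appear in \cite{Austin,FV}. Our main example is tested on a version of the tribes function of Ben-Or and Linial \cite{BL}.

\subsection{Contributions}
\begin{itemize}
\item[(C1)] We bound the distance of an arbitrary rule from the component-wise Shapley value by its errors in the four axioms (Theorem \ref{thm:main}). The rigidity and uniqueness statements of \cite{BIMMMZ} are the case of zero errors.
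\item[(C2)] We show that all four coefficients have the optimal order, jointly in $n$ and $m$, both for this distance and for the coupling between outputs (Theorem \ref{thm:sharp}).
\item[(C3)] We show that coupled rules can lie farther from the Shapley value, by an unbounded factor, than all component-wise rules with the same errors (Corollary \ref{cor:gap}).
\end{itemize}

\subsection{Organization}
Section \ref{sec:results} contains the definitions, the main theorems and their consequences. Section \ref{sec:examples} constructs the extremal rules and proves Theorem \ref{thm:sharp}. Section \ref{sec:conclusion} discusses limitations and open problems. Appendix \ref{app} gives the complete proof of Theorem \ref{thm:main}.

\section{Quantitative rigidity of SHAP values}\label{sec:results}

Throughout, $n\ge2$ and $m\ge1$. The letters $C$ and $c$ denote positive absolute constants, whose values may change from line to line.

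\subsection{Vector-valued games and the Shapley value}

Let $\G$ be the space of games $v:\PP\to\R^m$ with $v(\varnothing)=0$, and let
\[
\B\coloneqq\Big\{v\in\G:\ \max_{S\subseteq[n]}\|v(S)\|_\infty\le1\Big\}
\]
be its unit ball for the sup norm used in \cite{BIMMMZ}. We write $e_k$ for the canonical basis vectors of $\R^m$, $\pi_k$ for the coordinate projections, and $v^{(k)}=\pi_k\circ v$. We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ to $S+i$ and $S-i$, and we set $u_T(S)=\mathbf 1_{T\subseteq S}$.

A player $i$ is a \textbf{dummy} in $v$ if $v(S+i)=v(S)$ for all $S$. Players $i,j$ are \textbf{interchangeable} in $v$ if $v(S+i)=v(S+j)$ whenever $i,j\notin S$. This means that $v$ is invariant under the transposition of $i$ and $j$, so interchangeability is an equivalence relation. Both notions involve all $m$ outputs at once.

For an ordering $\sigma$ of $[n]$, let $\Delta_i^\sigma v=v(S+i)-v(S)$, where $S$ is the set of predecessors of $i$. The \textbf{Shapley value} is
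\[
\Sh_i(v)\coloneqq\frac1{n!}\sum_\sigma\Delta_i^\sigma v .
\]
It is linear, efficient and symmetric, it vanishes on dummies, and $\pi_k\Sh_i(v)=\Sh_i(v^{(k)})$.

\subsection{Approximate Shapley axioms}

\begin{definition}[Defects]\label{def:defects}
An \textbf{attribution rule} is any map $\Phi=(\Phi_1,\dots,\Phi_n):\B\to(\R^m)^n$. Its \textbf{defects} are the smallest numbers $\eE,\eS,\eD,\eA\in[0,\infty]$ for which the following hold for all $u,v\in\B$ and $i,j\in[n]$.
\begin{itemize}
\item[(i)] \textbf{Efficiency.} $\big\|\sum_{\ell=1}^n\Phi_\ell(v)-v([n])\big\|_\infty\le\eE$.
\item[(ii)] \textbf{Symmetry.} $\|\Phi_i(v)-\Phi_j(v)\|_\infty\le\eS$ if $i,j$ are interchangeable in $v$.
\item[(iii)] \textbf{Dummy.} $\|\Phi_i(v)\|_\infty\le\eD$ if $i$ is a dummy in $v$.
\item[(iv)] \textbf{Additivity.} $\|\Phi_i(u+v)-\Phi_i(u)-\Phi_i(v)\|_\infty\le\eA$ if $u+v\in\B$.
\end{itemize}
\end{definition}

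A rule need not be homogeneous, continuous, measurable or bounded. We measure its failure to be rigid in two ways.

\begin{definition}[Deviation and coupling]
For an attribution rule $\Phi$, set
\begin{align*}
\dev(\Phi)&\coloneqq\sup\big\{\|\Phi_i(v)-\Sh_i(v)\|_\infty:\ i\in[n],\ v\in\B\big\},\\
\cpl(\Phi)&\coloneqq\sup\big\{|\pi_k\Phi_i(u)-\pi_k\Phi_i(v)|:\ i\in[n],\ k\in[m],\ u,v\in\B,\ u^{(k)}=v^{(k)}\big\}.
\end{align*}
The rule is \textbf{component-wise} if $\cpl(\Phi)=0$.
\end{definition}

Thus $\cpl(\Phi)$ is the largest change in the explanation of one output that can be caused by altering only the other outputs. Since $\Sh$ is component-wise, $\cpl(\Phi)\le2\dev(\Phi)$.

\subsection{The rigidity estimate and its optimality}

Define $\omega\ge1$ and $\kappa$ by
\begin{equation}\label{eq:kappa}
\omega^\omega=\max\Big\{1,\frac nm\Big\},\qquad \kappa=\kappa(n,m)\coloneqq\frac n\omega .
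\end{equation}
Up to absolute constants, $\kappa$ equals $n\log\log(16+n/m)/\log(16+n/m)$. It has order $n\log\log n/\log n$ for fixed $m$ and large $n$, and it equals $n$ for $m\ge n$.

\begin{theorem}[Quantitative rigidity]\label{thm:main}
There is an absolute constant $C$ such that every attribution rule satisfies
\begin{equation}\label{eq:main}
\tfrac12\cpl(\Phi)\le\dev(\Phi)\le C\,\mathcal E,\qquad
\mathcal E\coloneqq\eE+n\,\eD+\kappa(n,m)\,(\eS+\eA).
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
Fix one output coordinate of $\Phi-\Sh$. By the Kalton--Roberts theorem it is close to a linear rule, and by the dummy axiom this rule is close to a weighted sum of marginal contributions. The weights form an $\R^m$-valued flow on $\PP$. Efficiency and symmetry say that the flow is nearly conserved, and that at each coalition it splits and merges nearly evenly.

It follows that each feature has small influence on the density of the flow, and that the density varies slowly with the coalition size. We divide the sizes into about $\omega$ ranges. The two extreme ranges contribute little because they are short. On the others, a junta theorem shows that the density is nearly determined by $m\,\omega^{c\omega}$ features, whose combined influence is small. What remains is the total flow across each level of $\PP$, which we bound using games with about $n^{2/3}$ active players. The full proof is in Appendix \ref{app}.
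\end{proof}

A vector-valued Shapley operator in the sense of \cite{BIMMMZ} is linear and has zero defects. By Theorem \ref{thm:main} it equals $\Sh$ on $\B$, hence on $\G$. This recovers \cite[Theorems 2.8 and 2.9]{BIMMMZ}. The next result shows that no term of \eqref{eq:main} can be improved.

\begin{theorem}[Optimality]\label{thm:sharp}
There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $m\ge1$ and $\varepsilon>0$. Choose one of the four axioms, and let $K$ be its coefficient in $\mathcal E$. Then there is a rule $\Phi$ with defect at most $\varepsilon$ in this axiom and zero defect in the other three, such that $\dev(\Phi)\ge cK\varepsilon$. If $m\ge2$, then also $\cpl(\Phi)\ge cK\varepsilon$.
\end{theorem}

Given four tolerances, apply Theorem \ref{thm:sharp} to the largest of the four terms of $\mathcal E$. Together with Theorem \ref{thm:main}, this shows that the largest deviation among rules within these tolerances lies between $c\,\mathcal E$ and $C\mathcal E$. For $m\ge2$ the same holds for the largest coupling. In particular, the impossibility statement \cite[Corollary 2.10]{BIMMMZ} takes the following sharp form.

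\begin{corollary}[The cost of joint-output attribution]
Let $m\ge2$ and $\cpl(\Phi)\ge\gamma>0$. Then some defect of $\Phi$ is at least $c\gamma/n$. If $\eE=\eD=0$, then $\max\{\eS,\eA\}\ge c\gamma/\kappa(n,m)$. Both bounds are attained up to an absolute constant.
\end{corollary}

\subsection{On the role of the number of outputs}

With exact axioms, the multi-output theory consists of $m$ copies of the scalar one. This is no longer true for approximate axioms.

\begin{corollary}\label{cor:gap}
Let $m\ge n$ and $\varepsilon>0$, and consider the rules with $\eE=\eD=\eA=0$ and $\eS\le\varepsilon$. Every component-wise rule in this class has $\dev(\Phi)\le C\kappa(n,1)\varepsilon$, whereas some rule in the class has $\dev(\Phi)\ge cn\varepsilon$. The ratio $n/\kappa(n,1)$ has order $\log n/\log\log n$ as $n\to\infty$.
\end{corollary}

\begin{proof}
The scalar rules $g\mapsto(\pi_k\Phi_i(ge_k))_{i\in[n]}$, $k\in[m]$, have defects no larger than those of $\Phi$. If $\Phi$ is component-wise, they are its coordinates, and Theorem \ref{thm:main} with one output gives the first claim. The second follows from Theorem \ref{thm:sharp}, since $\kappa(n,m)=n$.
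\end{proof}

\subsection{Consequences for machine learning models}

Fix a random input $X\in\R^n$, an instance $x$, and versions of the conditional laws of $X$ given $X_S=x_S$. A measurable predictor $f:\R^n\to[-\frac12,\frac12]^m$ defines a game
\[
v_f(S)=\E[f(X)\mid X_S=x_S]-\E[f(X)],
\]
which belongs to $\B$. An almost fair explanation of one output is then nearly determined by that output, however the model behaves in the others.

\begin{proposition}
For two such predictors $f,\tilde f$, any attribution rule $\Phi$, and all $i\in[n]$ and $k\in[m]$,
\[
|\pi_k\Phi_i(v_f)-\pi_k\Phi_i(v_{\tilde f})|\le2\sup_{z\in\R^n}|\pi_kf(z)-\pi_k\tilde f(z)|+C\mathcal E .
\]
\end{proposition}

\begin{proof}
Each marginal contribution of $\pi_k\circ(v_f-v_{\tilde f})$ is a difference of two averages of $\pi_k(f-\tilde f)$. This proves the inequality for $\Sh$ without the last term. Replacing $\Sh$ by $\Phi$ costs at most $2\dev(\Phi)$.
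\end{proof}

\section{Extremal attribution rules}\label{sec:examples}

This section proves Theorem \ref{thm:sharp}. All the rules have the form
\[
\Phi_i(v)=\Sh_i(v)+\Gamma_i(v)\,e_m,\qquad \Gamma_i:\G\to\R,\quad\Gamma_i(0)=0 .
\]
Put $m'=\max\{1,m-1\}\ge m/2$, and call $v\in\B$ a \emph{test game} if $v^{(k)}=0$ for $k>m'$. For a test game we have $\dev(\Phi)\ge|\Gamma_i(v)|$. If $m\ge2$, comparison with the zero game also gives $\cpl(\Phi)\ge|\Gamma_i(v)|$. Multiplying $\Gamma$ by a positive number multiplies all defects by that number. It therefore suffices, for each axiom, to find $\Gamma$ for which the other three defects vanish and some test game has $|\Gamma_i(v)|$ at least $cK$ times a positive upper bound for the remaining defect.

\subsection{Efficiency and the dummy axiom}

The choice $\Gamma_i(v)=\Sh_i(v^{(1)})$ violates only efficiency. It has $\eE\le1$ and $\Gamma_1(u_{\{1\}}e_1)=1$.

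The choice $\Gamma_i(v)=\Sh_i(v^{(1)})-v^{(1)}([n])/n$, taken from the egalitarian family \cite{Joosten}, violates only the dummy axiom. It has $\eD\le1/n$ and $\Gamma_1(u_{\{1\}}e_1)=1-1/n\ge1/2$.

\subsection{Symmetry}\label{subsec:sym}

For later use, we also check that the player exhibiting the deviation is interchangeable with no other player in the test game. Let $w=\lceil\omega\rceil+1$, so that $2\le w\le3\omega$ and $w^w\ge n/m$.

Suppose first that $n\le4w$. Then $\kappa\le12$. Take
\[
\Gamma_1(v)=-\Gamma_2(v)=v^{(1)}(\{1,2\})-v^{(1)}(\{1\})-v^{(1)}(\{2\}),\qquad\Gamma_i=0\quad(i>2).
\]
Only symmetry is violated, and $\eS\le6$. In the test game $v=\frac12(u_{\{1\}}+u_{\{1,2\}})e_1$ we have $\Gamma_1(v)=\frac12$, and player $1$ is interchangeable with no other player. This settles the case $n\le4w$.

Now let $n\ge4w+1$ and $q=\lfloor(n-1)/(2w)\rfloor$. Then $q\ge2$ and $n/8\le qw\le n/2$. Choose pairwise disjoint sets $X_1,Y_1,\dots,X_q,Y_q\subseteq[n-1]$, each of size $w$. Give each $a\in[q]$ a label $k(a)\in[m']$, using no label more than $\lceil q/m'\rceil$ times.

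\medskip
\noindent\textit{Step 1: the rule.}
Choose $a\in[q]$ uniformly, and then $x\in X_a$ and $y\in Y_a$ uniformly and independently. Let $T=(X_a\cup Y_a)\setminus\{x,y\}$. Form a set $R$ by including each player outside $X_a\cup Y_a$ independently with probability $1/w$, and order $R$ uniformly at random. Let $Z$ be the set of remaining players. With $T$ and $Z$ in increasing order, consider the two orderings
\[
\sigma=(T,x,R,y,Z),\qquad\sigma'=(T,y,R,x,Z),
\]
and define
\[
\xi_i(v)=\Delta_i^\sigma v^{(k(a))}-\Delta_i^{\sigma'}v^{(k(a))},\qquad\Gamma_i(v)=\E\,\xi_i(v).
\]
The map $\Gamma$ is linear, it vanishes on dummies, and $\sum_i\Gamma_i=0$ by telescoping. Hence $\eE=\eD=\eA=0$.

\medskip
\noindent\textit{Step 2: the symmetry defect.}
Let $i,j$ be interchangeable in $v\in\B$. We always have $|\xi_i(v)|\le4$, and $\xi_i(v)=0$ unless $i\in R\cup\{x,y\}$. The same holds for $j$. Condition on $(a,x,y)$ and distinguish three cases.
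\begin{itemize}
\item Both $i$ and $j$ lie outside $X_a\cup Y_a$. Their transposition preserves $v$ and the law of the ordered set $R$. So $\xi_i(v)$ and $\xi_j(v)$ have the same conditional mean.
\item The set $\{i,j\}$ meets $\{x,y\}$. This has probability at most $2/(qw)$, and the conditional means differ by at most $8$.
\item Neither of the above holds. Then one of the two players lies in $T$, which has probability at most $2/q$. That player has conditional mean $0$. The other has conditional mean at most $4/w$ in absolute value.
\end{itemize}
Therefore $\eS\le24/(qw)\le192/n$.

\medskip
\noindent\textit{Step 3: the test game.}
Let $v^{(k)}(S)=1$ if $n\in S$ and $X_b\subseteq S$ for some $b$ with $k(b)=k$, and let $v^{(k)}(S)=0$ otherwise. If $n\notin R$, then $\xi_n(v)=0$.

Suppose that $n\in R$, which has probability $1/w$. The predecessors of $n$ in $\sigma$ contain $X_a$, so $\Delta_n^\sigma v^{(k(a))}=1$. Its predecessors in $\sigma'$ do not contain $x$. Hence $\Delta_n^{\sigma'}v^{(k(a))}$, which belongs to $\{0,1\}$, vanishes unless $X_b\subseteq R$ for some $b\ne a$ with $k(b)=k(a)$. There are at most $q/m'$ such indices $b$, so this event has conditional probability at most
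\[
\frac q{m'}\,w^{-w}\le\frac n{wm}\,w^{-w}\le\frac12 .
\]
It follows that
\[
\Gamma_n(v)\ge\frac1{2w}\ge\frac1{6\omega}=\frac{\kappa}{1152}\cdot\frac{192}n ,
\]
as required. Finally, for $j\ne n$ there is $b$ with $j\notin X_b$, because $q\ge2$. Then $v(X_b+n)\ne0=v(X_b+j)$, so $n$ and $j$ are not interchangeable.

\subsection{Additivity}

Let $\Gamma$ be the map of Section \ref{subsec:sym}, and let $\beta\in\{6,192/n\}$ be the bound proved there for its symmetry defect. Define $\widetilde\Gamma_i(v)$ as the average of $\Gamma_j(v)$ over all players $j$ interchangeable with $i$ in $v$, including $i$.

The resulting rule is exactly symmetric. Averaging within classes preserves the sum over all players, so it is efficient. A player interchangeable with a dummy is a dummy, so the dummy axiom holds. Since $\Gamma$ is linear and $|\widetilde\Gamma_i-\Gamma_i|\le\beta$ on $\B$, the additivity defect is at most $3\beta$. In each test game of Section \ref{subsec:sym} the distinguished player is alone in its class, so $\widetilde\Gamma$ and $\Gamma$ agree for that player. This completes the proof of Theorem \ref{thm:sharp}. \qed

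\section{Conclusions and open problems}\label{sec:conclusion}

The output-wise separation found in \cite{BIMMMZ} is stable. Errors in the axioms are amplified at most linearly in the number of features, uniformly in the number of outputs, and the exact order of amplification is now known for each axiom.

The result has limitations. Our absolute constants are large and have not been optimized. The defects are suprema over all bounded games, so they cannot be certified from the explanations of a single model. The following questions remain.
\begin{itemize}
\item[1.] \textbf{Other norms.} The dependence on $m$ comes from the $\ell^1$ norm dual to the sup norm on outputs. What replaces $\kappa$ for Euclidean outputs, or when games are normalized by their marginal contributions?
\item[2.] \textbf{Other axioms.} What is the order of stability of Young's characterization \cite{Young}, in which additivity is absent?
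\item[3.] \textbf{Restricted model classes.} How do the coefficients change when the axioms are imposed only on games with interactions of bounded order?
\end{itemize}

\appendix

\section{Proof of the rigidity estimate}\label{app}

We prove three lemmas and then deduce Theorem \ref{thm:main}. We write $|z|_1$ for the $\ell^1$ norm on $\R^m$, and $s=|S|$ in sums over coalitions $S$.

For $t\in[0,1]$, let $\mu_t(S)=t^s(1-t)^{n-s}$, and let $\E_t$ denote expectation under this product measure. As in Owen's formula for the Shapley value \cite{Owen}, we shall integrate over $t$, using
\begin{equation}\label{eq:beta}
\int_0^1t^a(1-t)^b\,dt=\frac{a!\,b!}{(a+b+1)!}.
\end{equation}
For $g:\PP\to\R^m$, put $\|g\|_t=\E_t|g|_1$. The operators
\[
Q_ig(S)=t\,g(S+i)+(1-t)\,g(S-i)
\]
are commuting conditional expectations, and hence contractions for $\|\cdot\|_t$. Set $Q_J=\prod_{i\in J}Q_i$ and $P_J=Q_{[n]\setminus J}$. A function of $S$ that depends only on $S\cap J$, such as $P_Jg$, is called a \emph{$J$-junta}. The influences of $g$ are
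\begin{equation}\label{eq:inf}
I_{i,t}(g)\coloneqq\|g-Q_ig\|_t=2\sum_{S\not\ni i}t^{s+1}(1-t)^{n-s}\,|g(S+i)-g(S)|_1,\qquad I_t(g)\coloneqq\sum_{i=1}^nI_{i,t}(g).
\end{equation}

We use two published results.
\begin{itemize}
\item[(KR)] \cite[Theorem 4.1]{KR} Let $f$ be a real function on the subsets of a finite set, with $f(\varnothing)=0$ and $|f(A\cup A')-f(A)-f(A')|\le\varepsilon$ for all disjoint $A,A'$. Then there is an additive set function $\nu$ with $|f(A)-\nu(A)|\le45\varepsilon$ for all $A$.
\item[(HC)] \cite[Theorem 10.21]{OD} If $0<t\le\frac12$ and $h$ is a real polynomial of degree at most $d$ in the variables $\mathbf 1_{i\in S}$, then $\|h\|_{L^4(\mu_t)}\le(9/t)^{d/4}\|h\|_{L^2(\mu_t)}$.
\end{itemize}

\subsection{Linearization}

\begin{lemma}\label{lem:linear}
Let $F:[-1,1]^N\to\R$ be bounded, and suppose that $|F(x+y)-F(x)-F(y)|\le\varepsilon$ whenever $x,y,x+y\in[-1,1]^N$. Then there is a linear functional $L$ with $|F-L|\le99\varepsilon$ on $[-1,1]^N$.
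\end{lemma}

\begin{proof}
Note that $|F(0)|\le\varepsilon$. Apply (KR) to the set function equal to $F(\mathbf 1_A)$ for $A\ne\varnothing$ and to $0$ at $\varnothing$. We obtain a linear $L$ such that $H=F-L$ satisfies $|H(\mathbf 1_A)|\le45\varepsilon$ for all $A$. The function $H$ satisfies the same hypotheses as $F$. In particular, $|H(z/2)-H(z)/2|\le\varepsilon/2$ on the cube.

Every $x\in[0,1]^N$ can be written as $\frac12\mathbf 1_A+\frac12y$ with $y\in[0,1]^N$. Hence
\[
|H(x)|\le\tfrac{45}2\varepsilon+\tfrac12|H(y)|+2\varepsilon .
\]
Since $H$ is bounded, taking suprema gives $|H|\le49\varepsilon$ on $[0,1]^N$. For general $x$, the identity $x+x^-=x^+$ gives $|H(x)|\le99\varepsilon$.
\end{proof}

\subsection{A scale-invariant junta theorem}

In the next lemma the size of $J$ does not depend on $g$. This is needed because we shall have no useful pointwise bound on the density of the flow.

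\begin{lemma}\label{lem:junta}
Let $0<t\le\frac12$, let $d\ge1$ be an integer, and let $g:\PP\to\R^m$. There is $J\subseteq[n]$ such that
\[
|J|\le m\,t^{-16d}\qquad\text{and}\qquad\|g-P_Jg\|_t\le\frac7d\,I_t(g).
\]
\end{lemma}

\begin{proof}
We omit $t$ from the influences and put $\theta=d^{-2}(t/9)^d$.

\medskip
\noindent\textit{Step 1: Boolean functions.}
Let $f$ take values in $\{0,1\}$ and have mean $\alpha$. Expand $f=\sum_R\hat f(R)\chi_R$ in the orthonormal basis $\chi_R(S)=\prod_{i\in R}(\mathbf 1_{i\in S}-t)/\sqrt{t(1-t)}$. For every conditional expectation $P$,
\[
\E_t|f-Pf|=2\,\E_t[Pf(1-Pf)]=2\,\E_t(f-Pf)^2 .
\]
Thus $I_i(f)=2\sum_{R\ni i}\hat f(R)^2$ and $I(f)=2\sum_R|R|\hat f(R)^2$. Comparing with the variance $\alpha(1-\alpha)$ gives
\begin{equation}\label{eq:var}
I_i(f)\le2\min\{\alpha,1-\alpha\},\qquad I(f)\ge\min\{\alpha,1-\alpha\}.
\end{equation}

Let $f_i=f-Q_if$, and let $h_i$ be its part of degree at most $d$. By H\"older's inequality, (HC) and $|f_i|\le1$,
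\[
\|h_i\|_{L^2}^2=\E_t[h_if_i]\le\|h_i\|_{L^4}\|f_i\|_{L^{4/3}}\le(9/t)^{d/4}\|h_i\|_{L^2}\,I_i(f)^{3/4}.
\]
So $\|h_i\|_{L^2}^2\le(9/t)^{d/2}I_i(f)^{3/2}$, which is at most $I_i(f)/d$ when $I_i(f)\le\theta$.

Define $J(f)=\{i:I_i(f)>\theta\}$ if $I(f)<d$, and $J(f)=\varnothing$ otherwise. Then $|J(f)|\le d/\theta$, and
\begin{equation}\label{eq:boolean}
\|f-P_Jf\|_t\le\frac3d\,I(f)\qquad\text{for every }J\supseteq J(f).
\end{equation}
This is trivial if $I(f)\ge d$. Otherwise,
\[
\|f-P_Jf\|_t=2\sum_{R\not\subseteq J}\hat f(R)^2\le2\sum_{|R|>d}\hat f(R)^2+2\sum_{i\notin J}\|h_i\|_{L^2}^2\le\frac{I(f)}d+\frac{2I(f)}d .
\]

\medskip
\noindent\textit{Step 2: one set for all levels of a scalar function.}
Let $g$ be real-valued, and let $f_\lambda=\mathbf 1_{g>\lambda}$ have mean $\alpha_\lambda$. These functions form a finite chain. Call $f_\lambda$ \emph{central} if $\min\{\alpha_\lambda,1-\alpha_\lambda\}>\theta/2$. By \eqref{eq:var}, $J(f_\lambda)=\varnothing$ if $f_\lambda$ is not central, and $I(f_\lambda)\ge\theta/2$ if it is.

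Partition $[0,1]$ into at most $2d/\theta$ intervals of length at most $\theta/d$, and group the central functions by the interval containing their mean. In each nonempty group choose a representative $f'$ of least total influence. Let $J_0$ be the union of the sets $J(f')$. Since $2d^6\le2^{6d}\le t^{-6d}$ and $9/t\le t^{-5}$,
\[
|J_0|\le2d^2/\theta^2=2d^6(9/t)^{2d}\le t^{-16d}.
\]

Let $J\supseteq J_0$. A central $f_\lambda$ and its representative $f'$ are pointwise comparable, so $\|f_\lambda-f'\|_t\le\theta/d\le2I(f_\lambda)/d$. By \eqref{eq:boolean},
\[
\|f_\lambda-P_Jf_\lambda\|_t\le\|f'-P_Jf'\|_t+2\|f_\lambda-f'\|_t\le\frac7d\,I(f_\lambda).
\]
For the other $f_\lambda$, the final bound follows directly from \eqref{eq:boolean}. Now $g=\min g+\int_{\min g}^{\max g}f_\lambda\,d\lambda$, and \eqref{eq:inf} gives $I(g)=\int_{\min g}^{\max g}I(f_\lambda)\,d\lambda$. Integration yields $\|g-P_Jg\|_t\le7I(g)/d$ for every $J\supseteq J_0$.

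\medskip
\noindent\textit{Step 3: vector values.}
Let $J$ be the union of the sets $J_0$ of the $m$ coordinates of $g$, and add the $m$ inequalities.
\end{proof}

\subsection{Nearly balanced flows}

A \emph{flow} is a family of vectors $p_i(S)\in\R^m$, indexed by $i\in[n]$ and $S\not\ni i$. We attach $p_i(S)$ to the edge from $S$ to $S+i$, and set
\[
\Out(S)=\sum_{i\notin S}p_i(S),\qquad\In(S)=\sum_{i\in S}p_i(S-i).
\]

\begin{lemma}\label{lem:flow}
Let $p$ be a flow, $G:\PP\to\R^m$ and $\eta\ge0$. Suppose that, for every $i$,
\begin{gather}
\sum_{S\not\ni i}|(n-s)p_i(S)-G(S)|_1\le\eta,\qquad\sum_{S\not\ni i}|(s+1)p_i(S)-G(S+i)|_1\le\eta,\label{eq:F1}\\
\sum_S|G(S)-\Out(S)|_1\le\eta,\qquad\sum_S|G(S)-\In(S)|_1\le\eta.\label{eq:F2}
\end{gather}
Put $M_\ell=\sum_{|S|=\ell}G(S)$. Then, with $\omega$ as in \eqref{eq:kappa}, every $i$ satisfies
\[
\sum_{S\not\ni i}|p_i(S)|_1\le\frac{C\eta}\omega+\frac1{n+1}\sum_{\ell=0}^n|M_\ell|_1 .
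\]
\end{lemma}

\begin{proof}
\textit{Step 1: reduction.}
Define the density $g(S)=\binom nsG(S)$. Adding the two inequalities in \eqref{eq:F1} and using \eqref{eq:beta}, we get
\[
\sum_{S\not\ni i}|p_i(S)|_1\le\frac{2\eta}{n+1}+\frac1{n+1}\sum_S|G(S)|_1=\frac{2\eta}{n+1}+\int_0^1\|g\|_t\,dt .
\]
Also $\E_tg=\sum_\ell\binom n\ell t^\ell(1-t)^{n-\ell}M_\ell$, so $\int_0^1|\E_tg|_1\,dt\le\frac1{n+1}\sum_\ell|M_\ell|_1$.

The hypotheses remain true for $p_i^*(S)=p_i([n]\setminus(S+i))$ and $G^*(S)=G([n]\setminus S)$, since this substitution exchanges the two inequalities in each of \eqref{eq:F1} and \eqref{eq:F2}. It replaces $\|g\|_t$ and $\E_tg$ by $\|g\|_{1-t}$ and $\E_{1-t}g$. As $\omega\le n$, it is therefore enough to prove
\begin{equation}\label{eq:goal}
\int_0^{1/2}\|g\|_t\,dt\le\frac{C\eta}\omega+\int_0^{1/2}|\E_tg|_1\,dt .
\end{equation}

\medskip
\noindent\textit{Step 2: all influences are small.}
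By \eqref{eq:beta} and \eqref{eq:inf},
\[
\int_0^1I_{i,t}(g)\,dt=\frac2{(n+1)(n+2)}\sum_{S\not\ni i}|(n-s)G(S+i)-(s+1)G(S)|_1 .
\]
The vector inside the norm equals
\[
(n-s)\big[G(S+i)-(s+1)p_i(S)\big]+(s+1)\big[(n-s)p_i(S)-G(S)\big].
\]
By \eqref{eq:F1}, the sum is at most $2n\eta$. Hence
\begin{equation}\label{eq:smallinf}
\int_0^1I_{i,t}(g)\,dt\le\frac{4\eta}n\quad\text{for every }i,\qquad\int_0^1I_t(g)\,dt\le4\eta .
\end{equation}

\medskip
\noindent\textit{Step 3: the density varies slowly with $t$.}
Let $\mathcal Ng(S)=\sum_{i\in S}(g(S)-g(S-i))$ and $\rho(t)=\|\mathcal Ng\|_t/t$. Since $\mathcal Ng(\varnothing)=0$, the function $\rho$ is a polynomial. By \eqref{eq:beta},
\[
\int_0^1(1-t)\rho(t)\,dt=\frac1{n+1}\sum_{S\ne\varnothing}\Big|(n-s+1)G(S)-\sum_{i\in S}G(S-i)\Big|_1 .
\]
The vector inside the norm equals
\[
(n-s+1)\big[G(S)-\In(S)\big]+\sum_{i\in S}\big[(n-s+1)p_i(S-i)-G(S-i)\big].
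\]
By \eqref{eq:F2} and \eqref{eq:F1}, the sum over $S$ is at most $2n\eta$. Therefore
\begin{equation}\label{eq:rho}
\int_0^{1/2}\rho(t)\,dt\le4\eta .
\end{equation}

For $0\le\tau\le t$ with $t>0$, let $K_{\tau,t}f(S)=\E f(S')$, where $S'$ retains each element of $S$ independently with probability $\tau/t$. If $S$ has law $\mu_t$, then $S'$ has law $\mu_\tau$. Thus $\|K_{\tau,t}f\|_t\le\|f\|_\tau$. On the basis $(u_R)_{R\subseteq[n]}$ of scalar functions on $\PP$, we have $K_{\tau,t}u_R=(\tau/t)^{|R|}u_R$ and $\mathcal Nu_R=|R|u_R$. Hence $\partial_\tau K_{\tau,t}g=\tau^{-1}K_{\tau,t}\mathcal Ng$ for $\tau>0$, and integration gives
\begin{equation}\label{eq:evol}
\|g-K_{\tau,t}g\|_t\le\int_\tau^t\rho(z)\,dz .
\end{equation}
The function $K_{0,t}g$ is the constant $G(\varnothing)$, and $|G(\varnothing)|_1\le\eta$ because $\In(\varnothing)=0$. Consequently,
\begin{equation}\label{eq:crude}
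\|g\|_t\le5\eta\qquad(0<t\le\tfrac12).
\end{equation}
This proves \eqref{eq:goal} if $\omega<99$. From now on let $\omega\ge99$, and put $d=\lfloor\omega/33\rfloor\ge3$.

\medskip
\noindent\textit{Step 4: one junta set for all $t\in[1/d,1/2]$.}
Let $H_b=[\frac b{2d},\frac{b+1}{2d}]$. For $1\le b\le d-2$, choose $t_b\in H_b$ with $I_{t_b}(g)\le2d\int_{H_b}I_z(g)\,dz$. Apply Lemma \ref{lem:junta} at each $t_b$, and let $J$ be the union of the resulting sets. Since $t_b\ge1/(2d)\ge d^{-2}$,
\begin{equation}\label{eq:J}
d\,|J|\le m\,d^{32d+2}\le m\,d^{33d}\le m\,\omega^\omega=n .
\end{equation}

Let $D(t)$ be the infimum of $\|g-f\|_t$ over all $\R^m$-valued $J$-juntas $f$. It is an infimum of continuous functions of $t$, hence measurable. By construction, $D(t_b)\le14\int_{H_b}I_z(g)\,dz$. The operator $K_{\tau,t}$ maps $J$-juntas to $J$-juntas, and
\[
\|g-K_{\tau,t}f\|_t\le\|g-K_{\tau,t}g\|_t+\|g-f\|_\tau .
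\]
Taking $\tau=t_b$ and using \eqref{eq:evol}, we obtain
\[
D(t)\le14\int_{H_b}I_z(g)\,dz+\int_{H_b\cup H_{b+1}}\rho(z)\,dz\qquad(t\in H_{b+1}).
\]
Integrate over $H_{b+1}$ and sum over $1\le b\le d-2$. By \eqref{eq:smallinf} and \eqref{eq:rho},
\begin{equation}\label{eq:D}
\int_{1/d}^{1/2}D(t)\,dt\le\frac{56\eta+8\eta}{2d}=\frac{32\eta}d .
\end{equation}

\medskip
\noindent\textit{Step 5: averaging over the junta variables.}
Telescoping gives $\|g-Q_Jg\|_t\le\sum_{i\in J}I_{i,t}(g)$. If $f$ is a $J$-junta, then $Q_Jf=\E_tf$, and so
\[
\|Q_Jg-\E_tg\|_t=\|Q_J(g-f)-\E_t(g-f)\|_t\le2\|g-f\|_t .
\]
Therefore
\[
\|g\|_t\le|\E_tg|_1+\sum_{i\in J}I_{i,t}(g)+2D(t).
\]
We use this inequality on $[1/d,1/2]$ and \eqref{eq:crude} on $(0,1/d]$. By \eqref{eq:smallinf}, \eqref{eq:J} and \eqref{eq:D},
\[
\int_0^{1/2}\|g\|_t\,dt\le\int_0^{1/2}|\E_tg|_1\,dt+\frac{5\eta+4\eta+64\eta}d .
\]
Since $d\ge\omega/66$, this proves \eqref{eq:goal}.
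\end{proof}

\subsection{Conclusion of the proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that all four defects are finite. Fix $k\in[m]$ and put
\[
F_i(v)=\pi_k\big(\Phi_i(v)-\Sh_i(v)\big),\qquad\delta=\frac{\eE}n+\eS+\eD+\eA .
\]
On $\B$ we have $|\sum_iF_i|\le\eE$, and the $F_i$ satisfy (ii)--(iv) of Definition \ref{def:defects}. We must show that $|F_i|\le C\mathcal E$ on $\B$.

\medskip
\noindent\textit{Step 1: the $F_i$ are bounded.}
Consider a game $u_Tz$ with $T\ne\varnothing$ and $\|z\|_\infty\le1$. Players outside $T$ are dummies and players in $T$ are interchangeable, so $|F_i(u_Tz)|\le\eE+n\eD+\eS$ for all $i$. By M\"obius inversion, any $v\in\B$ equals $\sum_{T\ne\varnothing}u_Tz_T$ with $\|z_T\|_\infty\le2^n$. Thus $4^{-n}v$ is a sum of $2^n-1$ games of the preceding form, and $v$ is a sum of $4^n$ copies of $4^{-n}v$. In both sums, all partial sums lie in $\B$. Approximate additivity now bounds $|F_i(v)|$ independently of $v$.

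\medskip
\noindent\textit{Step 2: passage to a flow.}
The set $\B$ is a cube of dimension $m(2^n-1)$. Lemma \ref{lem:linear} gives linear functionals $L_i(v)=\sum_{S\ne\varnothing}a_i(S)\cdot v(S)$, with $a_i(S)\in\R^m$, such that $|F_i-L_i|\le99\eA$ on $\B$. Put $p_i(S)=a_i(S+i)$ for $S\not\ni i$. For any $h:\PP\to\R^m$, define
\[
\Lambda_ih=\sum_{S\not\ni i}p_i(S)\cdot\big(h(S+i)-h(S)\big),\qquad\Lambda h=\sum_{i=1}^n\Lambda_ih .
\]
For $v\in\B$, the game $v_{-i}(S)=v(S-i)$ lies in $\B$ and has $i$ as a dummy, so $|L_i(v_{-i})|\le\eD+99\eA$. Since $\Lambda_iv=L_i(v)-L_i(v_{-i})$,
\begin{equation}\label{eq:close}
|F_i(v)-\Lambda_iv|\le C\delta\qquad(v\in\B).
\end{equation}
For $h:\PP\to[-1,1]^m$, apply \eqref{eq:close} to $v=(h-h(\varnothing))/2\in\B$. As $\Lambda_i$ vanishes on constants, we get
\begin{equation}\label{eq:tests}
|\Lambda h|\le Cn\delta,\qquad|\Lambda_ih-\Lambda_jh|\le C\delta\quad\text{if $i,j$ are interchangeable in $h$.}
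\end{equation}

\medskip
\noindent\textit{Step 3: the flow is nearly balanced.}
We have $\Lambda h=\sum_S(\In(S)-\Out(S))\cdot h(S)$. Choosing the signs of the coordinates of $h$ in \eqref{eq:tests} gives
\begin{equation}\label{eq:div}
\sum_S|\In(S)-\Out(S)|_1\le Cn\delta .
\end{equation}
Two distinct players $i,j$ are interchangeable in every $h$ supported on coalitions containing neither of them. They are also interchangeable in every $h$ supported on coalitions containing both. Choosing signs in these two families gives
\[
\sum_{S:\ i,j\notin S}|p_i(S)-p_j(S)|_1\le C\delta,\qquad\sum_{S:\ i,j\in S}|p_i(S-i)-p_j(S-j)|_1\le C\delta .
\]
Sum over $j\ne i$. The triangle inequality yields
\[
\sum_{S\not\ni i}|(n-s)p_i(S)-\Out(S)|_1\le Cn\delta,\qquad\sum_{S\not\ni i}|(s+1)p_i(S)-\In(S+i)|_1\le Cn\delta .
\]
Together with \eqref{eq:div}, these inequalities give the hypotheses of Lemma \ref{lem:flow} for $G=\Out$ and $\eta=Cn\delta$. Here $M_n=0$. Hence, for all $v\in\B$,
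\begin{equation}\label{eq:almost}
|\Lambda_iv|\le2\sum_{S\not\ni i}|p_i(S)|_1\le C\kappa\delta+\frac2n\sum_{\ell=0}^{n-1}|M_\ell|_1 .
\end{equation}

\medskip
\noindent\textit{Step 4: the total flow across the levels.}
Let $\psi:[0,1]\to\R^m$ be continuous and piecewise affine, with $\psi(0)=0$ and with derivative on $(\frac\ell n,\frac{\ell+1}n)$ equal to the vector of signs of $M_\ell$. Each coordinate of $\psi$ is $1$-Lipschitz. The game $v_*(S)=\psi(|S|/n)$ satisfies
\[
\Lambda v_*=\frac1n\sum_{\ell=0}^{n-1}|M_\ell|_1 .
\]

Let $r=\lceil n^{2/3}\rceil\le n$. For $R\subseteq[n]$ with $|R|=r$, define $v_R\in\B$ by $v_R(S)=\psi(|S\cap R|/r)$. Players outside $R$ are dummies in $v_R$, so $\Lambda_iv_R=0$ for $i\notin R$. By \eqref{eq:close},
\[
|\Lambda v_R|\le\Big|\sum_{i\in R}F_i(v_R)\Big|+Cr\delta\le\eE+n\eD+Cr\delta .
\]
Since $\Lambda$ is linear, the same bound holds for the average $\bar v$ of the games $v_R$.

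For uniformly random $R$, the variable $|S\cap R|$ is hypergeometric, with mean $r|S|/n$ and variance at most $r/4$. Therefore $\|\bar v(S)-v_*(S)\|_\infty\le1/(2\sqrt r)$ for every $S$. By \eqref{eq:tests}, $|\Lambda(v_*-\bar v)|\le Cn\delta/\sqrt r$. We conclude that
\begin{equation}\label{eq:levels}
\frac1n\sum_{\ell=0}^{n-1}|M_\ell|_1\le\eE+n\eD+Cn^{2/3}\delta .
\end{equation}

\medskip
\noindent\textit{Step 5: collecting the estimates.}
Either $\omega\le3$ or $\omega^3\le\omega^\omega\le n$. In both cases $n^{2/3}\le3\kappa$. Combining \eqref{eq:close}, \eqref{eq:almost} and \eqref{eq:levels} gives
\[
|F_i(v)|\le C\big(\eE+n\eD+\kappa\delta\big)\qquad(v\in\B).
\]
Finally, $\kappa\le n$ implies $\kappa\delta\le\mathcal E$. Since $i$ and $k$ were arbitrary, $\dev(\Phi)\le C\mathcal E$.
\end{proof}

\end{document}
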